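\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Polynomial Programs of Small Algebraic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebraic degree $\delta$ of a polynomial program is its generic number of complex critical points. We prove that $\delta$ can be small and positive only if the program is quadratic in disguise. The objective function is assumed to contain all linear terms and each constraint a constant term. The remaining monomials are arbitrary. We show that the Lagrangian is a family of quadratic functions over a variety of dimension at most $(2s-2)\log_2\delta$, where $s\geq 2$ bounds the number of variables in a monomial. For programs given by multi-degrees the bound is $3\log_2\delta$. Neither bound depends on the number of variables or constraints. We also classify all such programs of algebraic degree one, or equivalently all convenient polytopes with Newton number one.
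\end{abstract}

\maketitle

\section{Introduction}

We are interested in polynomial programs of the form
\begin{equation}\label{eq:program}
\operatorname{minimize}\ f_0(x),\ x\in\R^n,\qquad\text{subject to } f_1(x)=\dots=f_m(x)=0,
\end{equation}
where each $f_j$ has prescribed monomials and generic coefficients. The Lagrangian $\cL=f_0-\sum_j\lambda_jf_j$ is then a generic polynomial in $N=n+m$ variables. We treat these variables alike and call them $x_1,\dots,x_N$. Let $A\subset\Z_{\geq0}^N$ be the set of exponents of the nonconstant terms of $\cL$. Our only assumption is
\begin{equation}\label{eq:star}
e_1,\dots,e_N\in A. \tag{$*$}
\end{equation}
In other words, the linear part of the objective and the right hand sides of the constraints belong to the generic data. The feasible variety is then smooth, and the complex critical points of $f_0$ on it correspond to those of $\cL$ on $\C^N$. Their number $\delta=\delta(A)$ is the \emph{algebraic degree} \cite{NR}. It is the standard algebraic measure for the difficulty of \eqref{eq:program}. We ask which programs are easy in this sense.

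A \emph{splitting} of $A$ is a partition $\{1,\dots,N\}=Y\sqcup M\sqcup Z$ such that
\begin{equation}\label{eq:splitting}
\cL=\sum_{i\in M}x_i\,p_i(x_Y)+Q(x_Y,x_Z),\qquad Q\text{ of degree at most two in }x_Z.
\end{equation}
Thus $\cL$ describes a family of quadratic functions of $x_Z$ over the \emph{base} $\{p_i=0,\ i\in M\}\subset\C^Y$. If $\delta\geq1$, the base is smooth of dimension $|Y|-|M|$. We denote by $r(A)$ the minimum of $|Y|-|M|$ over all splittings. The set $M$ need not consist of the original multipliers.

\begin{example}[$m=1$]\label{ex:quadric}
A generic quadratic function has $2n$ critical points on a generic quadric. Here $Y=\{\lambda_1\}$, $M=\emptyset$ is a splitting whose base is a line. Now suppose that $x_n$ occurs only in the linear terms of $f_0$ and $f_1$. Then $Y=\{\lambda_1\}$, $M=\{x_n\}$ is a splitting whose base is a point, and $\delta=1$.
\end{example}

Formulas for the algebraic degree are known for prescribed degrees \cite{NR}, for multi-degrees \cite{Rose}, for a class of Newton polytopes \cite{LMR1}, and, counting in the torus, for arbitrary supports \cite[Theorem 1.8]{Est}. Much less is known about the inverse problem of recovering structure from the value of $\delta$. Selyanin \cite{Sel} settled the case $\delta=0$, building on \cite{FI}. Lindberg, Monin and Rose found a family with $\delta=1$ and asked for a classification of all programs of algebraic degree one \cite[Section 4]{LMR2}. Analogous classifications exist for maximum likelihood degree one \cite{Huh} and for sparse systems with independent coefficients \cite{EG}.

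We answer the question of \cite{LMR2} for all supports that satisfy \eqref{eq:star}, and we prove a structure theorem for every $\delta\geq1$. If each monomial of $\cL$ involves at most $s\geq2$ distinct variables, then
\[
r(A)\leq(2s-2)\log_2\delta .
\]
For the multi-degree programs of \cite{Rose}, the factor $2s-2$ can be replaced by $3$. The logarithmic order is optimal.

Section \ref{sec:equations} collects facts about the critical point equations. Section \ref{sec:stages} shows how to fix variables while keeping control of the algebraic degree. The main results are Theorems \ref{thm:one} and \ref{thm:main} in Section \ref{sec:counting}. In Section \ref{sec:elimination} we use them to reduce \eqref{eq:program} to a problem of dimension logarithmic in $\delta$.

\section{Critical point equations}\label{sec:equations}

From now on $A$ satisfies \eqref{eq:star}, and $s\geq2$ is an upper bound for $|\supp a|$, $a\in A$. We write $|a|=\sum_i a_i$. The support of $\partial_i\cL$ is
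\[
A_i=\{a-e_i:\ a\in A,\ a_i>0\}.
\]
It contains $0$. Let $\Delta_i$ be its convex hull. For a set $I$ of indices, let $\Lambda(I)\subset\Q^N$ be the span of the sets $A_i$, $i\in I$. We call $I$ \emph{linear} if every monomial of $\cL$ has degree at most one in $x_I$. The differential of a Laurent polynomial $\sum c_ax^a$ at a point of a torus is identified with the vector $\sum c_ax^a\,a$.

We use the following construction repeatedly. Let $X$ be a connected complex manifold and $\varphi=(\varphi_1,\dots,\varphi_k)\colon X\to\C^k$ an immersion. The pairs $(x,c)$ such that $x$ is a critical point of $\sum c_j\varphi_j$ form a vector bundle $\cI$ over $X$, with $\dim\cI=k$. The differential of the projection $\pi\colon\cI\to\C^k$ has the same kernel as the Hessian of $\sum c_j\varphi_j$ at $x$. If $X$ and $\varphi$ are algebraic, then for generic $c$ all critical points are therefore nondegenerate and avoid any given proper subvariety. Nondegenerate critical points persist under perturbation, so their number is largest for generic $c$. In particular, all critical points of $\cL$ are nondegenerate and lie in $(\C^*)^N$.

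The first statement was proved in \cite[Theorem B]{LMR1} for strongly admissible supports. The argument with facial systems is in the spirit of \cite{BSW}.

\begin{proposition}\label{prop:bkk}
The algebraic degree $\delta(A)$ equals the mixed volume $\MV(\Delta_1,\dots,\Delta_N)$.
\end{proposition}

\begin{proof}
By Bernstein's theorem \cite{Ber} it suffices to show that, for every weight $w\neq0$, the lowest weight parts of the $\partial_i\cL$ have no common zero in the torus. By the Euler relation and Bertini's theorem, a generic weighted homogeneous polynomial of nonzero weight has no critical point in the torus.

Let $\cL_h$ be the part of $\cL$ of weight $h$, and let $h_0=\min_{a\in A}w\cdot a$. A common zero is a critical point of $\cL_{h_0}$, so $h_0=0$. By \eqref{eq:star} we get $w\geq0$, and $\cL_0$ is the part of $\cL$ in the variables $I=\{i:w_i=0\}$. It has finitely many critical points $\xi\in(\C^*)^I$. Let $h>0$ be the next weight that occurs. The equations with $i\notin I$ then yield a critical point in the torus of one of the polynomials $\cL_h(\xi,\cdot)$. These are weighted homogeneous of weight $h$. They are generic, because $\cL_h$ and $\cL_0$ have independent coefficients. This is a contradiction.
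\end{proof}

The next lemma is a local form of the linearity of contact loci in projective duality \cite[Chapter 1]{GKZ}.

\begin{lemma}\label{lem:lines}
Suppose that no linear combination of $\varphi_1,\dots,\varphi_k$ has a nondegenerate critical point on $X$. Then for all $(x,c)$ in a dense open subset of $\cI$ there is a nonconstant germ $x(t)$ of critical points of $\sum c_j\varphi_j$, with $x(0)=x$, such that every $\varphi_j(x(t))$ is an affine function of $t$.
\end{lemma}

\begin{proof}
The maximal rank of $\pi$ is $k-e$ with $e\geq1$. Near a point of maximal rank, $\pi$ is a fibration with $e$-dimensional fibers over a submanifold $D\subset\C^k$ of codimension $e$. The function $\psi=\sum c_j\varphi_j(x)$ on $\cI$ satisfies $d\psi=\sum\varphi_j\,dc_j$, so it descends to $D$. For every $x'$ in the fiber over $c$, the linear form $\sum\varphi_j(x')\,dc_j$ restricts to $d\psi$ on the tangent space of $D$ at $c$. The linear forms with this property make up an affine space of dimension $e$. The fiber is immersed into this space by $\varphi$, so $\varphi$ is a local isomorphism between the two. Take the preimage of a line.
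\end{proof}

Finally we recall Rado's theorem \cite{Rado} in its defect form. If $\Lambda_i$, $i\in K$, are subspaces of a vector space, then generic vectors $g_i\in\Lambda_i$ span a space of dimension
\begin{equation}\label{eq:rado}
\min_{I\subset K}\Big(\dim\sum_{i\in I}\Lambda_i+|K\setminus I|\Big).
\end{equation}

\section{Fixing variables}\label{sec:stages}

We will build a splitting step by step. Along the way some monomials get fixed before their variables do, so we need a more flexible notion.

A \emph{stage} is a pair $(M,W)$, where $M$ is a linear set and $W\subset\Q^N$ is spanned by $\Lambda(M)$ and some unit vectors $e_j$ with $j\notin M$. Its \emph{excess} is $\dim W-|M|$. Let $Y$ be the set of coordinates that do not vanish on $W$. It is disjoint from $M$. Let $Z$ be the complement of $Y\cup M$. No monomial contains both a variable from $M$ and a variable from $Z$. Hence $M\cup I$ is linear for every linear set $I\subset Z$.

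The part of the problem that is not yet fixed lives on the torus
\[
\T(M,W)=\{x\in(\C^*)^N:\ x^\gamma=1\text{ for all }\gamma\in\Z^N\cap(W+\Q^M)\}.
\]
Let $\delta(M,W)$ be the number of critical points of a generic $\cL$ on this torus. It is $1$ if the torus is a point. For the \emph{trivial stage} $(\emptyset,0)$ it is $\delta(A)$. Put $\rk_W(I)=\dim(\Lambda(I)+W)/W$. A stage is \emph{strict} if
\[
\rk_W(I)>|I|\qquad\text{for all nonempty linear sets }I\subset Z.
\]

If $W=\Q^Y$ is a coordinate subspace, then the projection of $A$ to $\Z^Z$, without the origin, satisfies \eqref{eq:star}. We call it the \emph{residual support}. A stage $(M_1,W_1)$ of the residual support gives the stage $(M\cup M_1,W+W_1)$ of $A$. This preserves $\delta$ and strictness, and the excesses add.

The following criterion is a version of \cite[Theorem 1.3]{Sel}. We give a direct proof.

\begin{lemma}\label{lem:hall}
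We have $\delta(M,W)\geq1$ if and only if $\rk_W(I)\geq|I|$ for all linear sets $I\subset Z$.
\end{lemma}

\begin{proof}
For a linear set $I\subset Z$ write $\cL=f+\sum_{i\in I}x_ip_i$, with $f$ and the $p_i$ free of $x_I$. The equations $p_i=0$ are among the critical point equations on $\T(M,W)$. If $\rk_W(I)<|I|$, their differentials are dependent everywhere, so there is no nondegenerate critical point.

Conversely, let $\delta(M,W)=0$. Apply Lemma \ref{lem:lines} to the monomials $x^a$, $a\in A$, on $\T(M,W)$, at a generic pair $(x,c)$. By \eqref{eq:star} all variables are affine functions along the germ. For $j\in Y$ there is a nonnegative integer vector $\gamma\in W$ with $\gamma_j>0$. Since $x^\gamma=1$, the variable $x_j$ is constant. So the set $I$ of nonconstant variables is a nonempty subset of $Z$. It is linear, because every $x^a$ is affine in $t$.

Along the germ we have $df+\sum_{i\in I}x_i(t)\,dp_i=0$. Differentiating in $t$ shows that the $dp_i$ are dependent at $x$. On $\cI$ the coefficients $c_a$ with $|a|\geq2$ can be prescribed freely at every $x$, by adjusting the linear terms. Hence $(dp_i)_{i\in I}$ is a generic tuple of vectors in the images of the spaces $\Lambda(i)$ modulo $W$. By \eqref{eq:rado}, some subset of $I$ violates the inequality.
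\end{proof}

Let $(M,W)$ and $(M\sqcup K,W')$ be stages with $W\subset W'$. We denote by $\T'$ the torus with character lattice $(\Z^N\cap W')/(\Z^N\cap W)$. An \emph{intermediate problem} is a function
\[
f+\sum_{i\in K}x_ip_i\quad\text{on }\T'\times\C^K,
\]
where $f$ is supported in $A\cap W'$ and $p_i$ is supported in $A_i$. The coefficients are arbitrary and may vanish. Where the $dp_i$ are independent, its nondegenerate critical points correspond to those of $f$ on $\{p_i=0,\ i\in K\}\subset\T'$.

\begin{lemma}\label{lem:product}
If some intermediate problem has $k$ nondegenerate critical points, then
\[
\delta(M,W)\geq k\cdot\delta(M\sqcup K,W').
\]
\end{lemma}

\begin{proof}
Write $\T(M,W)\cong\T'\times\T''\times(\C^*)^K$ with $\T''=\T(M\sqcup K,W')$. Let $F$ be the intermediate problem. Let $G$ be a generic combination of those monomials of $\cL$ that involve no variable from $M\sqcup K$. For $\varepsilon\neq0$, the critical points of $F+\varepsilon G$ on $X=\T'\times\T''\times\C^K$ are given by
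\[
d_{\T'}(F+\varepsilon G)=0,\qquad p_i=0\ \ (i\in K),\qquad d_{\T''}G=0.
\]
At $\varepsilon=0$ this system is triangular. The monomials missing from $G$ are constant on $\T''$, so the system has at least $k\cdot\delta(M\sqcup K,W')$ regular solutions. They persist for small $\varepsilon$. By \eqref{eq:star} the monomials of $\cL$ immerse $X$. A generic perturbation of the coefficients therefore moves all these critical points into $\T(M,W)$.
\end{proof}

Fixing a set $S$ of variables may leave a problem without critical points. The next lemma repairs this by absorbing the equations that have become overdetermined.

\begin{lemma}\label{lem:extend}
Let $\delta(M,W)\geq1$, let $S$ be disjoint from $M$, and put $U=W+\Q^S$. There is a strict stage $(M\sqcup K,W')$ with $W'=U+\Lambda(K)$ and the following properties.
\begin{enumerate}
\item[(a)] Generic vectors $g_i\in\Lambda(i)$, $i\in K$, are independent modulo $W$ and span $W'$ modulo $U$.
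\item[(b)] The excess increases by a number $e$ with $0\leq e\leq\dim U/W$. If $(M,W)$ is strict and $U\neq W$, then $e\geq1$.
\item[(c)] If $S=\emptyset$, then $e=0$ and $\delta(M,W)\geq\delta(M\sqcup K,W')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the linear sets $I\subset Z\setminus S$ that maximize $|I|-\rk_U(I)$, let $K$ be maximal under inclusion. Then $(M\sqcup K,W')$ is a stage. If a set $I$ violated its strictness, then $K\cup I$ would be a larger maximizer.

Part (a) follows from \eqref{eq:rado}, using Lemma \ref{lem:hall} for the independence and the choice of $K$ for the span. For (b) we have
\[
e=\dim W'/W-|K|=\dim U/W-(|K|-\rk_U(K))\leq\dim U/W,
\]
with equality if $K=\emptyset$. Moreover $e\geq\rk_W(K)-|K|\geq0$. The last inequality is strict if $(M,W)$ is strict and $K\neq\emptyset$.

In (c) the torus $\T'$ has dimension $|K|$. Since $0\in A_i$, we can choose $p_i$ that vanishes at $1\in\T'$ and has differential $g_i$ there. Then $(1,0)$ is a nondegenerate critical point of $\sum x_ip_i$, and Lemma \ref{lem:product} applies.
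\end{proof}

A monomial that is fixed before its variables accounts for a factor of two.

\begin{lemma}\label{lem:units}
Let $(M,W)$ be a strict stage such that $W$ is not a coordinate subspace. Then there is a strict stage $(M',W')$ with $\delta(M,W)\geq2\,\delta(M',W')$ whose excess is larger by at most $s-2$.
\end{lemma}

\begin{proof}
There are $i\in M$ and $\gamma\in A_i$ such that $S=\supp\gamma$ satisfies $\Q^S\not\subset W$. We have $|S|\leq s-1$ and $\gamma\in W$. So Lemma \ref{lem:extend} gives a strict stage $(M\sqcup K,W')$ with $1\leq e\leq s-2$.

Extend a basis of $U/W$ to a basis of $W'/W$, and consider the matrix with rows $g_i$. By (a) it has a nonzero maximal minor that uses all columns of the added basis vectors. The minor is multilinear in the rows. Hence there are $\gamma_i\in A_i$, $i\in K$, that are independent modulo $W$ and span $W'$ modulo $U$.

Put $p_i=1-x^{\gamma_i}$ and $f=\sum_{j\in S}c_jx_j$ with generic $c_j$. The identity component of $\{p_i=0,\ i\in K\}\subset\T'$ is a torus of dimension $e$. The characters $x_j$, $j\in S$, span its character space. They satisfy the relation $x^\gamma=1$, in which all of them have positive exponents. So the Newton polytope of $f$ on this torus contains the origin in its interior. By Kouchnirenko's theorem \cite{Kou}, the number of critical points of such a generic Laurent polynomial is the normalized volume of its Newton polytope. This volume is at least $e+1\geq2$. Now apply Lemma \ref{lem:product}.
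\end{proof}

\section{Counting critical points}\label{sec:counting}

We need the theorem of Esterov and Gusev \cite{EG}. Suppose that $N$ lattice polytopes in $\R^N$ have mixed volume one. Then for some $k\geq1$, there are $k$ of them that are translates of faces of a single $k$-dimensional unimodular simplex, and the projections of the others along this simplex have mixed volume one.

\begin{lemma}\label{lem:quadratic}
If the trivial stage is strict and $\delta(A)=1$, then $|a|\leq2$ for all $a\in A$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:bkk} and repeated use of \cite{EG}, there is a chain
\[
\emptyset=I_0\subset I_1\subset\dots\subset I_t=\{1,\dots,N\},\qquad\dim\Lambda(I_j)=|I_j|,
\]
with the following property. Modulo $\Lambda(I_{j-1})$, the polytopes $\Delta_i$ with $i\in I_j\setminus I_{j-1}$ are translates of faces of a unimodular simplex that spans $\Lambda(I_j)/\Lambda(I_{j-1})$.

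Suppose that $a\in A$ has $|a|\geq3$. Let $j$ be minimal with $\supp a\subset I_j$, and put $I=I_{j-1}$. We claim that there is an integer vector $\gamma$ with
\begin{equation}\label{eq:gamma}
\gamma\neq0,\qquad\gamma\geq0,\qquad\gamma\in\Lambda(I),\qquad I\cap\supp\gamma=\emptyset.
\end{equation}
The simplex identifies the lattice of $\Lambda(I_j)/\Lambda(I)$ with the integer vectors of coordinate sum zero in some $\Z^{k+1}$. Its edges become the \emph{roots}, that is, the differences of two distinct unit vectors. Both $0$ and $a-e_i$ lie in $\Delta_i$ for $i\in\supp a$. So the image $\rho_i$ of $a-e_i$ is a root or zero, and it is zero for $i\in I$. The identity $\sum_ia_i(a-e_i)=(|a|-1)a$ shows that $a\in\Lambda(I_j)$, and that its image $\bar a$ satisfies
\begin{equation}\label{eq:roots}
(|a|-1)\,\bar a=\sum_ia_i\rho_i .
\end{equation}

If $\bar a=0$, then $e_i\in\Lambda(I)$ for all $i\in I\cap\supp a$. Hence $\gamma=\sum_{i\notin I}a_ie_i$ satisfies \eqref{eq:gamma}.

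If $\bar a\neq0$, then its $\ell_1$-norm is even and at most $2|a|/(|a|-1)\leq3$. So $\bar a$ is a root. View the right side of \eqref{eq:roots} as a sum of $|a|$ vectors. At least $|a|-1$ of them have the entry $+1$ where $\bar a$ does, and at least $|a|-1$ have the entry $-1$ where $\bar a$ does. As $|a|\geq3$, we get $\rho_i=\bar a$ for some $i$. Then $i\notin I$ and $e_i\in\Lambda(I)$, so $\gamma=e_i$ satisfies \eqref{eq:gamma}. This proves the claim.

Now add a variable $x_{N+1}$ and the monomials $x_{N+1}$ and $x_{N+1}x^\gamma$. By \eqref{eq:gamma} this does not change $\Delta_i$ for $i\in I$, and $\Delta_{N+1}=[0,\gamma]$. These $|I|+1$ polytopes lie in a space of dimension $|I|$. By Proposition \ref{prop:bkk} the enlarged support has algebraic degree zero. By Lemma \ref{lem:hall} it has a linear set $J$ with $\dim\Lambda(J)<|J|$. Since $\gamma\neq0$, the set $J'=J\setminus\{N+1\}$ is nonempty. For the original support, $J'$ is linear and $\dim\Lambda(J')\leq|J|-1\leq|J'|$. This contradicts strictness.
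\end{proof}

This yields the classification of programs with a single critical point.

\begin{theorem}\label{thm:one}
A support $A$ satisfying \eqref{eq:star} has algebraic degree one if and only if it has a splitting \eqref{eq:splitting} such that
\begin{enumerate}
\item[(i)] $|Y|=|M|$, and the Newton polytopes of the $p_i$ have mixed volume one in $\R^Y$;
\item[(ii)] the Hessian determinant of $Q$ with respect to $x_Z$ is not identically zero.
\end{enumerate}
Empty mixed volumes and determinants are understood to be one.
\end{theorem}

\begin{proof}
For a splitting with $|Y|=|M|$, the critical point equations are triangular. The equations $p_i=0$ determine $x_Y$. Their constant terms are generic, so their solutions are regular, lie in the torus, and are counted by the mixed volume. For each solution, $\partial Q/\partial x_Z=0$ is a linear system with generic right hand side. It has one solution if (ii) holds, and none otherwise. Finally $\partial\cL/\partial x_Y=0$ determines $x_M$ uniquely. So for such a splitting, $\delta=1$ is equivalent to (i) and (ii).

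It remains to find a splitting with $|Y|=|M|$ when $\delta=1$. Lemma \ref{lem:extend}(c), applied to the trivial stage, gives a strict stage $(M,W)$ of excess zero with $\delta(M,W)\leq1$. Every strict stage has $\delta\geq1$ by Lemma \ref{lem:hall}. So Lemma \ref{lem:units} shows that $W=\Q^Y$. By Lemma \ref{lem:quadratic} the residual support has degree at most two. Hence $(Y,M,Z)$ is a splitting.
\end{proof}

Together with \cite{EG}, this says that the unique critical point is always found by solving a sequence of systems that are linear in suitable monomials. To pass to arbitrary $\delta$, we show that each remaining monomial of degree at least three accounts for a factor of two.

\begin{lemma}\label{lem:halve}
Let $(M_0,\Q^{Y_0})$ be a strict stage. Let $a$ be an element of its residual support with $|a|\geq3$, and put $S=\supp a$. Then there is a strict stage $(M',W')$ with $\delta(M_0,\Q^{Y_0})\geq2\,\delta(M',W')$ whose excess is larger by at most $|S|+s-2$. If every $\Lambda(i)$ is a coordinate subspace, the excess is larger by at most $|S|$.
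\end{lemma}

\begin{proof}
After passing to the residual support, we may assume that the given stage is trivial. Strictness and \eqref{eq:rado} then imply, for every linear set $K$ and every fixed vector $\beta\neq0$, that
\begin{equation}\label{eq:free}
\beta\text{ and generic vectors }g_i\in\Lambda(i),\ i\in K,\text{ are linearly independent.}
\end{equation}
Let $(M,W)$ be the strict stage that Lemma \ref{lem:extend} associates with $S$. Its excess $e$ satisfies $1\leq e\leq|S|$.

\smallskip
\emph{Step 1: some intermediate problem has a nondegenerate critical point.}
Choose $p_i$, $i\in M$, that vanish at $1\in\T'$ and have generic differentials $g_i$ there. Let $X$ be a small connected neighborhood of $1$ in their common zero set. By Lemma \ref{lem:extend}(a), $X$ is a manifold of dimension $e$, and the variables $x_S$ immerse it. We claim that some function
\[
f=c\,x^a+\sum_{j\in S}c_jx_j
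\]
has a nondegenerate critical point on $X$.

Suppose not, and apply Lemma \ref{lem:lines}. Along each germ, $x^a$ and the variables $x_S$ are affine functions. So exactly one of these variables $x_j$ moves, and $a_j=1$. For fixed $j$, consider the points of $\cI$ where the kernel of the Hessian contains a nonzero vector annihilated by all $dx_k$, $k\in S\setminus\{j\}$. They form an analytic subset of $\cI$. These subsets, for the $j$ with $a_j=1$, cover a dense part of the connected manifold $\cI$. Hence one of them equals $\cI$.

For this $j$ there is a vector field $\xi$ on $X$ with $\xi x_j=1$ and $\xi x_k=0$ for $k\in S\setminus\{j\}$. It lies in the kernel of the Hessian at every point of $\cI$. So $0=d(\xi f)=c\,dx^{a-e_j}$ on the tangent space of $X$ at every critical point of every $f$. We can make $1$ a critical point with $c\neq0$ by choosing the $c_j$. Thus $a-e_j$ lies in the span of the $g_i$, which contradicts \eqref{eq:free}.

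\smallskip
\emph{Step 2: the easy cases.}
Step 1 and Lemma \ref{lem:product} give $\delta(A)\geq\delta(M,W)$. If $W$ is not a coordinate subspace, then Lemma \ref{lem:units} finishes the proof. This is the only case in which the term $s-2$ is needed, and it does not occur if all $\Lambda(i)$ are coordinate subspaces.

So let $W=\Q^Y$, and put $G=A\cap\Q^{Y\cup M}$. This support satisfies \eqref{eq:star} in the variables $Y\cup M$. We have $\delta(G)\geq1$ by Step 1, and $\delta(A)\geq\delta(G)\,\delta(M,W)$ by Lemma \ref{lem:product}. We are done unless $\delta(G)=1$, which we now assume.

\smallskip
\emph{Step 3: finding a curve.}
Let $(Y_G,M_G,Z_G)$ be a splitting of $G$ as in Theorem \ref{thm:one}. Put
\[
Y_1=Y_G\cap Y,\qquad M_1=M_G\cap M,\qquad J=M_G\cap(Y\setminus S).
\]
Since $a\in G$ has degree at least three, $Y_G$ meets $S$, so $Y_1\neq\emptyset$. Also $\Lambda(M_1)\subset\Q^{Y_1}$. With strictness this gives $|Y_1|\geq|M_1|+1$.

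The $g_i$ span $\Q^Y$ modulo $\Q^S$. Hence there is an injection $\sigma\colon Y\setminus S\to M$ such that $x_j$ and $x_{\sigma(j)}$ share a monomial of $G$. It maps $J$ into $Y_G\cap M$. Finally $|M_G\cap S|\leq1$, because $M_G$ is linear for $G$. Therefore
\[
|Y_G|=|Y_1|+|Y_G\cap M|\geq|M_1|+1+|J|\geq|M_G|=|Y_G|.
\]
So $|Y_1|=|M_1|+1$, the map $\sigma\colon J\to Y_G\cap M$ is bijective, and $M_G\cap S=\{k\}$ for some $k$. The vector $\gamma=a-e_k$ is supported in $Y_1$ and has $|\gamma|\geq2$.

The polytopes $\Delta_i$ of $G$ with $i\in M_G$ have mixed volume one in $\R^{Y_G}$. Shrink $\Delta_k$ to the segment $[0,\gamma]$. For $j\in J$, shrink $\Delta_j$ to a segment whose projection to $\R^M$ is $[0,e_{\sigma(j)}]$. Monotonicity and the product formula for mixed volumes give
\begin{equation}\label{eq:curve}
\MV\big((\Delta_i)_{i\in M_1},\,[0,\gamma]\big)\leq1\qquad\text{in }\R^{Y_1}.
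\end{equation}

Take generic $p_i$ with support $A_i$ for $i\in M_1$, and let $C\subset\C^{Y_1}$ be an irreducible component of their common zero set. This zero set is a generic fiber of a dominant map, so $C$ is a smooth curve. By \eqref{eq:free}, the Jacobian determinant of the $p_i$ and $x^\beta$ is a nonzero polynomial for $\beta=\gamma$ and for $\beta=e_j$, $j\in Y_1$. It has only finitely many zeros on a generic fiber. So $x^\gamma$ and all variables are nonconstant on $C$.

If $C$ had a single place at infinity, every variable would have a pole there. Then $x^\gamma$ would have degree at least $|\gamma|\geq2$ on $C$, contradicting \eqref{eq:curve} and Bernstein's bound. So $C$ has at least two places at infinity.

\smallskip
\emph{Step 4: using the curve.}
A generic linear function $\ell$ has a pole at every place at infinity of $C$. Thus $d\ell$ has at least two poles of order at least two. Its divisor has degree at least $-2$, so $d\ell$ has at least two zeros on $C$. By genericity they are simple and lie in the torus. Lemma \ref{lem:product} gives $\delta(A)\geq2\,\delta(M_1,\Q^{Y_1})$, and this stage has excess one.

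If a set $I$ violated the condition of Lemma \ref{lem:hall} for $(M_1,\Q^{Y_1})$, then $M_1\cup I$ would be linear with
\[
\dim\Lambda(M_1\cup I)\leq|Y_1|+|I|-1=|M_1\cup I|.
\]
This contradicts strictness. So $\delta(M_1,\Q^{Y_1})\geq1$, and Lemma \ref{lem:extend}(c) provides the required strict stage.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ satisfy \eqref{eq:star} and have algebraic degree $\delta\geq1$. If every monomial of $\cL$ involves at most $s\geq2$ distinct variables, then
\[
r(A)\leq(2s-2)\log_2\delta.
\]
If the monomials of each of $f_0,\dots,f_m$ are closed under taking divisors, as they are for prescribed degrees or multi-degrees, then $r(A)\leq3\log_2\delta$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:extend}(c) gives a strict stage $(M,W)$ of excess zero with $\delta(M,W)\leq\delta$. If $W$ is not a coordinate subspace, apply Lemma \ref{lem:units}. If it is, and the residual support has an element of degree at least three, apply Lemma \ref{lem:halve}. Repeat this. Each round divides $\delta(M,W)$ by at least two and adds at most $2s-2$ to the excess. Strict stages have $\delta(M,W)\geq1$, so there are at most $\log_2\delta$ rounds. At the end $W=\Q^Y$, and the residual support has degree at most two. Thus $(Y,M,Z)$ is a splitting, and $|Y|-|M|$ is the excess.

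In the second statement, each $A_i$ is closed under removing a factor $x_j$ with $j\leq n$, and each monomial contains at most one multiplier. Hence every $\Lambda(i)$ is a coordinate subspace, and Lemma \ref{lem:units} is never used. For the same reason, a residual support with an element of degree at least three has an element of degree exactly three. So each round adds at most $3$ to the excess.
\end{proof}

Both theorems can be read as statements about polytopes. A lattice polytope $P\subset\R^N_{\geq0}$ is \emph{convenient} if it contains the origin and a segment on each coordinate axis. By \cite{Kou}, a generic polynomial with Newton polytope $P$ has $\nu(P)$ critical points in $\C^N$, counted with multiplicity, where $\nu(P)$ is the Newton number. The nonzero lattice points of $P$ satisfy \eqref{eq:star}. So Theorem \ref{thm:one} classifies the convenient polytopes with $\nu(P)=1$, and Theorem \ref{thm:main} is an exponential lower bound for every nonzero Newton number.

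\begin{example}\label{ex:sharp}
The logarithm cannot be improved. Let $m=0$, and let $f_0$ be a sum of generic cubics in one variable each. Then $\delta=2^n$ and $r(A)=n=\log_2\delta$.

The dependence on $s$ is also needed. Let $s\geq3$, and let the nonlinear monomials of $f_0$ be $t$ products of $s$ variables each, in disjoint sets of variables. Each block gives a binomial system with $s-1$ solutions, so $\delta=(s-1)^t$. In a splitting, a block either has no variable in $M$ and at least $s-2$ in $Y$, or it has one variable in $M$ and $s-1$ in $Y$. Hence
\[
r(A)=t(s-2)=\frac{s-2}{\log_2(s-1)}\,\log_2\delta .
\]
The constant $2s-2$ is therefore optimal up to a factor $O(\log s)$.
\end{example}

\section{Eliminating the quadratic variables}\label{sec:elimination}

The first problem in Example \ref{ex:quadric} is classically solved by eliminating $x$, which leaves one equation in the multiplier \cite{MS}. By Theorem \ref{thm:main} and the next statement, every program of small positive algebraic degree that satisfies \eqref{eq:star} admits a reduction of this kind.

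\begin{proposition}\label{prop:reduce}
Let $\delta\geq1$, and take a splitting with $|Y|-|M|=r(A)$ and base $B$. Then the Hessian determinant $D(x_Y)$ of $Q$ with respect to $x_Z$ is not identically zero. Let $z(x_Y)$ solve the linear system $\partial Q/\partial x_Z=0$. The critical points of \eqref{eq:program} correspond bijectively to those of the rational function $Q(x_Y,z(x_Y))$ on the smooth $r(A)$-dimensional variety $B\setminus\{D=0\}$.
\end{proposition}

\begin{proof}
If $D=0$, then $\delta(M,\Q^Y)=0$. Lemma \ref{lem:hall} gives a linear set $I\subset Z$ with $\rk_{\Q^Y}(I)<|I|$. Since $Q$ is quadratic in $x_Z$, the image of $\Lambda(I)$ modulo $\Q^Y$ is a coordinate subspace $\Q^J$ with $J\subset Z\setminus I$. Moving $I$ to $M$ and $J$ to $Y$ gives a splitting with smaller $|Y|-|M|$, a contradiction.

The polynomial $D$ does not involve the linear coefficients of $\cL$. These are generic, so no critical point lies on $\{D=0\}$. Substituting $x_Z=z(x_Y)$ in \eqref{eq:splitting} leaves the Lagrangian of the stated problem on $B$.
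\end{proof}

When no variable occurs only linearly, we obtain an estimate in both directions.

\begin{corollary}
Let $m=0$, and let $f_0$ have degree $d$ and contain all monomials $x_i$ and $x_i^2$. Let $r$ be the least number of variables that have to be fixed to make $f_0$ quadratic in the others. Then
\[
2^{\,r/(2d-2)}\leq\delta\leq(2dn)^r .
\]
For fixed $d$, the algebraic degree is thus quasi-polynomial in $n$ if and only if $r$ is polylogarithmic in $n$.
\end{corollary}

\begin{proof}
Only the empty set is linear. So $r=r(A)$, and $\delta\geq1$ by Lemma \ref{lem:hall}. Theorem \ref{thm:main} gives the lower bound. With respect to the two groups $(x_Y,x_Z)$, there are $r$ equations of bidegree at most $(d,2)$ and $n-r$ equations of bidegree at most $(d,1)$. The multihomogeneous B\'ezout number is at most $\binom{n}{r}d^r2^r$.
\end{proof}

\paragraph{Outlook}
For supports closed under taking divisors, the best constant in Theorem \ref{thm:main} lies between $1$ and $3$ by Example \ref{ex:sharp}. We do not know whether $\delta\geq2^{r(A)}$ holds for all such supports with $\delta\geq1$.

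Our results do not cover arbitrary supports with critical points counted in the torus. There the answer must take a different form. A generic polynomial with the monomials $x_i^2$ and $x_i^3$ has a single critical point in $(\C^*)^n$, although all $n$ variables must be fixed to make it quadratic. It remains open whether monomial changes of coordinates and the elimination of binomial equations account for all further cases of algebraic degree one.

\end{document}
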